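# A Short Proof of Exponential Convergence for Double-Layered Linear Equation Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the two convergence theorems of Wang, Mou and Anderson for solving a linear equation over a double-layered network. The theorems assume that the equation is solvable and that the graphs of both layers are fixed, connected and bidirectional. They assert that, from any initialization, the agents' states converge exponentially fast to vectors that form a solution. The proof rests on one substitution: multiplying the coordination states by the square root of a Laplacian turns either algorithm into the gradient flow of a linear least-squares problem. Convergence then follows from the spectral theorem for symmetric matrices. The same argument identifies the limit and gives a convergence rate.

## 1 Introduction

A network of agents can solve a linear equation $Ax=b$ even though no agent knows all of it. When each agent holds complete rows, it is enough to combine local corrections with *consensus*, that is, agreement among the agents' estimates [1]–[3]. When a row is itself shared among agents, their contributions must also have a prescribed sum, a requirement known as *conservation*. Wang, Mou and Anderson [4], [5] assigned these two tasks to the two layers of a clustered network and proved exponential convergence for both possible assignments. Such networks have since been used for Sylvester equations [6] and least-squares problems [7].

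The proof in [4], the version to which all comparisons below refer, works with a nonsymmetric system matrix. Its main lemma shows that the eigenvalues are real and nonpositive and that zero is non-defective, using two arguments by contradiction. The related algorithms of [7] are also analyzed through eigenvalue locations and non-defectiveness. The matrix in [4] is the negative of a product of two positive semi-definite matrices, so one could instead quote the theorem that such products are diagonalizable with nonnegative eigenvalues [8]. That would only move the difficulty into a citation, and neither that theorem nor the lemma of [4] is used here.

Gradient flows are easier to analyze, and several single-layered solvers are of this type [1]–[3]. The work closest to the present argument is that of Srivastava and Cortés [9, Propositions IV.1 and IV.2]. They encode consensus and conservation in an augmented equation $Pu=q$, where $P$ has Laplacian blocks, and run the gradient flow of $\frac12\|Pu-q\|^2$. Their algorithm differs from those of [4]: it contains squared Laplacians and needs two-hop communication. The augmented equation below is theirs, with each Laplacian replaced by a square root. Using such a root purely for analysis is also a known device, for instance in the study of EXTRA [10].

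The contribution of this paper is the observation that the updates of [4], without modification, are mapped onto such a gradient flow by a single substitution. This simplifies the proof in three respects. First, only symmetric matrices are diagonalized, so complex eigenvectors and Jordan blocks never arise. Second, no Lyapunov estimate or invariance principle is needed in their place. Third, one description of the target set replaces both the construction of an equilibrium and the separate verification of the limit.

Section 2 describes the network. Sections 3 and 4 prove Theorems 1 and 2 of [4], under their original hypotheses, from a common lemma. Section 5 concludes, and Section 6 proves the lemma.

*Notation:* All matrices are real. The transpose of $M$ is $M'$, the $r\times r$ identity is $I_r$, the Kronecker product is $\otimes$, and $\|\cdot\|$ is the Euclidean norm. We write $\operatorname{col}$ for a vertical stack and $\operatorname{diag}$ for a block diagonal matrix. If $M$ is symmetric positive semi-definite, taking square roots of its eigenvalues gives its symmetric square root $M^{1/2}$, which has the same kernel and image as $M$.

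## 2 Problem formulation

The network has $c$ clusters, and cluster $i$ contains agents $i_1,\dots,i_{c_i}$. The clusters communicate over a graph $\mathbb G$, in which cluster $i$ has neighbor set $\mathcal N_i$. The agents of cluster $i$ communicate over a graph $\mathbb G_i$, in which agent $i_j$ has neighbor set $\mathcal N_{ij}$. All these graphs are fixed, connected and bidirectional. Their Laplacians are $L_{\mathbb G}$ and $L_{\mathbb G_i}$.

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ be such that $Ax=b$ is solvable. Agent $i_j$ holds data $A_{ij},b_{ij}$, a state $x_{ij}(t)$ and a coordination state $z_{ij}(t)$. The **problem** is to show that, under each algorithm of [4], the $x_{ij}(t)$ converge exponentially fast to vectors that form a solution. Listing the agents cluster by cluster, write

$$
\mathbf x=\operatorname{col}\{x_{ij}\},\quad \mathbf z=\operatorname{col}\{z_{ij}\},\quad \hat A=\operatorname{diag}\{A_{ij}\},\quad \hat b=\operatorname{col}\{b_{ij}\}.
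$$

The graphs enter through one standard fact. Let $\mathbb H$ be a connected bidirectional graph on $p$ nodes, and let $v=\operatorname{col}\{v_1,\dots,v_p\}$ with $v_k\in\mathbb R^d$. The symmetric matrix $L_{\mathbb H}\otimes I_d$ has the quadratic form $\sum\|v_k-v_l\|^2$, summed over the edges $\{k,l\}$. It is therefore positive semi-definite, and

$$
\begin{aligned}
\ker(L_{\mathbb H}\otimes I_d)&=\{v: v_1=\dots=v_p\},\\
\operatorname{image}(L_{\mathbb H}\otimes I_d)&=\{v: v_1+\dots+v_p=0\}.
\end{aligned}\tag{1}
$$

The first line follows from connectivity, and the second by taking orthogonal complements.

## 3 Global-Consensus and Local-Conservation

In the first arrangement, each cluster holds a block row of the equation and divides its columns among its agents:

$$
\begin{gathered}
A=\operatorname{col}\{A_1,\dots,A_c\},\qquad b=\operatorname{col}\{b_1,\dots,b_c\},\\
A_i=\begin{bmatrix}A_{i1}&\cdots&A_{ic_i}\end{bmatrix},\qquad b_i=\sum_{j=1}^{c_i}b_{ij}.
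\end{gathered}
$$

Here $A_{ij}\in\mathbb R^{m_i\times n_{ij}}$, $x_{ij}\in\mathbb R^{n_{ij}}$ and $b_{ij},z_{ij}\in\mathbb R^{m_i}$. Different clusters may divide the columns differently. With $\mathbf x_i=\operatorname{col}\{x_{i1},\dots,x_{ic_i}\}\in\mathbb R^n$, the conditions required of the limit are

$$
\textbf{Global Consensus:}\quad \mathbf x_1=\dots=\mathbf x_c,\tag{2}
$$

$$
\textbf{Local Conservation:}\quad \sum_{j=1}^{c_i}(A_{ij}x_{ij}-b_{ij})=0,\quad i=1,\dots,c.\tag{3}
$$

Since (3) reads $A_i\mathbf x_i=b_i$, the two conditions hold exactly when all $\mathbf x_i$ equal one solution of $Ax=b$.

### 3.1 The Update

Split $I_n=\operatorname{col}\{E_{i1},\dots,E_{ic_i}\}$ so that $x_{ij}=E_{ij}\mathbf x_i$. With $r_{ij}$ denoting the local residual, the first algorithm of [4] is

$$
\begin{aligned}
r_{ij}&=A_{ij}x_{ij}-b_{ij}-\sum_{i_k\in\mathcal N_{ij}}(z_{ij}-z_{ik}),\\
\dot x_{ij}&=-A_{ij}'r_{ij}-\sum_{k\in\mathcal N_i}(x_{ij}-E_{ij}\mathbf x_k),\qquad \dot z_{ij}=r_{ij}.
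\end{aligned}\tag{4}
$$

### 3.2 Main result

Stacking $x_{ij}-E_{ij}\mathbf x_k$ over $j$ gives $\mathbf x_i-\mathbf x_k$. Hence (4) has the compact form

$$
\mathbf r=\hat A\mathbf x-\hat b-L\mathbf z,\qquad \dot{\mathbf x}=-\hat A'\mathbf r-K\mathbf x,\qquad \dot{\mathbf z}=\mathbf r,\tag{5}
$$

where

$$
K=L_{\mathbb G}\otimes I_n,\qquad L=\operatorname{diag}\{L_{\mathbb G_1}\otimes I_{m_1},\dots,L_{\mathbb G_c}\otimes I_{m_c}\}.\tag{6}
$$

**Lemma 1.** *In (5), let $\hat A,\hat b$ be arbitrary, and let $K,L$ be any symmetric positive semi-definite matrices of compatible sizes. Suppose that the set*

$$
\mathcal X=\{\mathbf x:\ K\mathbf x=0,\ \ \hat A\mathbf x-\hat b\in\operatorname{image}L\}
$$

*is nonempty. Then, for all $\mathbf x(0)$ and $\mathbf z(0)$, the state $\mathbf x(t)$ converges exponentially fast to a point of $\mathcal X$.*

The Appendix proves this by showing that $\operatorname{col}\{\mathbf x,L^{1/2}\mathbf z\}$ follows a least-squares gradient flow. To apply the lemma, one only has to identify $\mathcal X$.

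**Theorem 1** ([4, Theorem 1]). *Let $Ax=b$ be solvable, and let $\mathbb G,\mathbb G_1,\dots,\mathbb G_c$ be connected and bidirectional. Along every trajectory of (4), each $x_{ij}(t)$ converges exponentially fast. The limits satisfy (2) and (3), and so form a solution of $Ax=b$.*

**Proof of Theorem 1:** The matrices in (6) are symmetric positive semi-definite. By (1), the condition $K\mathbf x=0$ is (2), and the condition $\hat A\mathbf x-\hat b\in\operatorname{image}L$ is (3). Thus $\mathcal X=\{\operatorname{col}\{y,\dots,y\}:Ay=b\}$. This set is nonempty, so Lemma 1 applies. ∎

## 4 Global-Conservation and Local-Consensus

In the second arrangement, each cluster holds a block column and divides its rows among its agents:

$$
\begin{gathered}
A=\begin{bmatrix}A_1&\cdots&A_c\end{bmatrix},\qquad b=\sum_{i=1}^c b_i,\\
A_i=\operatorname{col}\{A_{i1},\dots,A_{ic_i}\},\qquad b_i=\operatorname{col}\{b_{i1},\dots,b_{ic_i}\}.
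\end{gathered}
$$

Now $A_{ij}\in\mathbb R^{m_{ij}\times n_i}$, $x_{ij}\in\mathbb R^{n_i}$ and $b_{ij},z_{ij}\in\mathbb R^{m_{ij}}$. The conditions required of the limit are

$$
\textbf{Local Consensus:}\quad x_{i1}=\dots=x_{ic_i}=:y_i,\quad i=1,\dots,c,\tag{7}
$$

$$
\textbf{Global Conservation:}\quad \sum_{i=1}^c(A_iy_i-b_i)=0.\tag{8}
$$

Condition (8) says that $y=\operatorname{col}\{y_1,\dots,y_c\}$ satisfies $Ay=b$.

### 4.1 The Update

Put $\mathbf z_i=\operatorname{col}\{z_{i1},\dots,z_{ic_i}\}\in\mathbb R^m$, and now split $I_m=\operatorname{col}\{E_{i1},\dots,E_{ic_i}\}$ so that $z_{ij}=E_{ij}\mathbf z_i$. The second algorithm of [4] is

$$
\begin{aligned}
r_{ij}&=A_{ij}x_{ij}-b_{ij}-\sum_{k\in\mathcal N_i}(z_{ij}-E_{ij}\mathbf z_k),\\
\dot x_{ij}&=-A_{ij}'r_{ij}-\sum_{i_k\in\mathcal N_{ij}}(x_{ij}-x_{ik}),\qquad \dot z_{ij}=r_{ij}.
\end{aligned}\tag{9}
$$

### 4.2 Main result

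Stacking $z_{ij}-E_{ij}\mathbf z_k$ over $j$ gives $\mathbf z_i-\mathbf z_k$. Hence (9) is again of the form (5), this time with

$$
K=\operatorname{diag}\{L_{\mathbb G_1}\otimes I_{n_1},\dots,L_{\mathbb G_c}\otimes I_{n_c}\},\qquad L=L_{\mathbb G}\otimes I_m.\tag{10}
$$

**Theorem 2** ([4, Theorem 2]). *Let $Ax=b$ be solvable, and let $\mathbb G,\mathbb G_1,\dots,\mathbb G_c$ be connected and bidirectional. Along every trajectory of (9), each $x_{ij}(t)$ converges exponentially fast. The limits satisfy (7) and (8), and so form a solution of $Ax=b$.*

**Proof of Theorem 2:** The matrices in (10) are symmetric positive semi-definite. By (1), the condition $K\mathbf x=0$ is (7). When it holds, the block of $\hat A\mathbf x-\hat b$ belonging to cluster $i$ is $A_iy_i-b_i$, so by (1) the condition $\hat A\mathbf x-\hat b\in\operatorname{image}L$ is (8). Thus $\mathcal X$ is the set defined by (7) and (8). Any solution $y$ of $Ay=b$ gives a point of it, namely $x_{ij}=y_i$, so Lemma 1 applies. ∎

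## 5 Conclusion

Both double-layered algorithms of Wang, Mou and Anderson become least-squares gradient flows in the variables $\mathbf x$ and $L^{1/2}\mathbf z$. For solvable equations on fixed, connected, bidirectional graphs, their exponential convergence therefore follows from the spectral theorem. The square roots occur only in the analysis, and no agent computes them. The argument needs constant symmetric Laplacians, so, like the theorems of [4], it does not cover directed or time-varying networks.

## 6 Appendix

**Proof of Lemma 1:** Set

$$
u=\begin{bmatrix}\mathbf x\\ L^{1/2}\mathbf z\end{bmatrix},\qquad
P=\begin{bmatrix}\hat A&-L^{1/2}\\ K^{1/2}&0\end{bmatrix},\qquad
q=\begin{bmatrix}\hat b\\0\end{bmatrix}.
$$

Then $Pu-q=\operatorname{col}\{\mathbf r,K^{1/2}\mathbf x\}$, and (5) gives

$$
\dot u=\begin{bmatrix}-\hat A'\mathbf r-K\mathbf x\\ L^{1/2}\mathbf r\end{bmatrix}
=-\begin{bmatrix}\hat A'&K^{1/2}\\ -L^{1/2}&0\end{bmatrix}
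\begin{bmatrix}\mathbf r\\ K^{1/2}\mathbf x\end{bmatrix}
=-P'(Pu-q).\tag{11}
$$

Since $\ker K^{1/2}=\ker K$ and $\operatorname{image}L^{1/2}=\operatorname{image}L$, the points of $\mathcal X$ are exactly the upper blocks of the vectors $\bar u$ with $P\bar u=q$. As $\mathcal X$ is nonempty, we may fix such a $\bar u$, and (11) becomes $\dot u=-P'P(u-\bar u)$.

Let $\{v_k\}$ be an orthonormal eigenbasis of the symmetric matrix $P'P$. The eigenvalues are $\lambda_k=\|Pv_k\|^2$, and

$$
u(t)=\bar u+\sum_k a_ke^{-\lambda_kt}v_k,\qquad a_k=v_k'(u(0)-\bar u).\tag{12}
$$

The terms with $Pv_k\ne0$ decay exponentially. The other terms of the sum are constant and lie in $\ker P$. Hence $u(t)$ converges exponentially fast to a vector $u^*$ with $Pu^*=q$. Its upper block $\mathbf x(t)$ therefore converges exponentially fast to a point of $\mathcal X$. ∎

**Remark.** Although the theorems do not need it, (12) also gives a rate and the limit. Let $\lambda$ be the smallest positive eigenvalue of $P'P$, or any positive number if $P=0$. Then

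$$
\|u(t)-u^*\|\le e^{-\lambda t}\|u(0)-u^*\|,\qquad t\ge0.
$$

Moreover, $u(0)-u^*$ is orthogonal to $\ker P$, so $u^*$ is the solution of $Pu=q$ nearest to $u(0)$. Finally, $\dot{\mathbf z}=\mathbf r$ is the upper block of $P(u-u^*)$ and is thus $O(e^{-\lambda t})$. Integrating shows that the coordination states $\mathbf z(t)$ also converge, with error $O(e^{-\lambda t})$.

## References

[1] B. D. O. Anderson, S. Mou, A. S. Morse, and U. Helmke, "Decentralized gradient algorithm for solution of a linear equation," arXiv:1509.04538, 2015.

[2] G. Shi, B. D. O. Anderson, and U. Helmke, "Network flows that solve linear equations," arXiv:1510.05176, 2015.

[3] L. Wang and G. Shi, "Distributed flow computing," arXiv:2612.34330, 2026.

[4] X. Wang, S. Mou, and B. D. O. Anderson, "A double-layered framework for distributed coordination in solving linear equations," arXiv:1711.10947, 2017.

[5] X. Wang, S. Mou, and B. D. O. Anderson, "Scalable, distributed algorithms for solving linear equations via double-layered networks," *IEEE Transactions on Automatic Control*, vol. 65, no. 3, 2020.

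[6] W. Deng, Y. Hong, B. D. O. Anderson, and G. Shi, "Network flows that solve Sylvester matrix equations," arXiv:1911.08760, 2019.

[7] Y. Huang and Z. Meng, "Distributed algorithms for the least square solution of linear equations," arXiv:2105.09298, 2021.

[8] Y. Hong and R. A. Horn, "The Jordan canonical form of a product of a Hermitian and a positive semidefinite matrix," *Linear Algebra and its Applications*, vol. 147, pp. 373–386, 1991.

[9] P. Srivastava and J. Cortés, "Network optimization via smooth exact penalty functions enabled by distributed gradient computation," arXiv:2011.04100, 2020.

[10] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM Journal on Optimization*, vol. 25, no. 2, pp. 944–966, 2015.
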